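# Lower bounds for local projection algorithms for multivalued variational inequalities with contractive selections

Claude

*Autonomous unpublished manuscript*

**Summary.** We study variational inequalities in $\mathbb R^n$ whose cost operator $F$ has convex values and is a union of strongly monotone Lipschitz selections with condition number $\kappa$. Their solutions are the fixed points of a multivalued contraction. We consider *local* algorithms, which project onto $F(x)$ only points no longer than an earlier projection or than a small given radius. At accuracy $\varepsilon=1/(100\kappa)$, randomized local algorithms need $\Omega(\ln^{n-2}(1/\varepsilon))$ queries in every fixed dimension $n\ge3$. They can need $2^{\Omega(n)}$ queries when $\ln(1/\varepsilon)=O(n\ln n)$, and $\kappa^{\Omega(1)}$ queries when $n\le\ln^2\kappa$. The hard operators have centrally symmetric values. For such values, $O(n^2\ln(\kappa n/\varepsilon))$ unrestricted projections suffice on convex bodies in $[-1,1]^n$, so the two kinds of access are exponentially separated.

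**Keywords.** Multivalued variational inequality, multivalued contraction, contractive selection, oracle complexity, cutting plane method.

**Mathematics Subject Classification:** 65K15, 47H04, 68Q17

## 1 Introduction

Fixed point methods for multivalued problems go back to Nadler [13]. They must choose an element of $F(x)$ at every step, and two rules are in common use. One takes the element of least norm, as in the methods of Beyn and Rieger [3] and Rieger and Weth [14]. The other projects the previous element onto the new value, as in the contraction algorithms of Anh and Muu [2], who also ask how much the choice matters [2, Remark 3.2]. The resulting linear rates deteriorate as the contraction constant $\delta$ approaches one.

For single-valued contractions this defect can be removed. In the Euclidean norm, cutting plane methods use $O(n\ln\frac1{\varepsilon(1-\delta)})$ evaluations [10, 15]. Polynomial query bounds are also known for the maximum norm [4], for variational inequalities with a Minty solution [1], and for Minty inclusions with an available resolvent [16]. For multivalued contractions, Vlatakis-Gkaragkounis and Xiong [17] prove CLS-completeness. Their hard instances are single-valued and carry a specially constructed metric, so they do not show what multivaluedness costs in Euclidean space.

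In this paper we show that no algorithm built on the two rules above, starting from a least-norm element, can have complexity polynomial in $n$ and $\ln\frac1{\varepsilon(1-\delta)}$. This holds even when the values are centrally symmetric polytopes and a single-valued contraction passes through every point of the graph. Among these algorithms, Nadler's iteration is optimal up to a polynomial already in polylogarithmic dimension. The restriction on the algorithms is essential, because projections of distant points solve the same problems with polynomially many queries. We do not settle the case of unrestricted projections and nonsymmetric values.

Our construction uses a planar hidden path in the manner of Hirsch, Papadimitriou and Vavasis [9]. Forcing repeated binary searches is also the idea behind the planar $\Omega(\log^2)$ bound for Tarski fixed points [6]. Two ingredients appear to be new. The first is a convex-valued operator whose short elements reveal a system of equations only up to the first violated one. The second is a counting argument that multiplies the costs of arbitrarily many nested searches.

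## 2 Fixed Point Formulations

Let $C\subset\mathbb R^n$ be a compact convex set with nonempty interior. We consider the following problem, denoted by (VIP):

Find $x^*\in C$ and $w^*\in F(x^*)$ such that
$$\langle w^*,x-x^*\rangle\ge0\qquad\forall x\in C.$$

This is the mixed problem of [2] with zero convex term. An *$\varepsilon$-solution* is a point of $C$ within distance $\varepsilon$ of a solution. We write $P_A$ for the Euclidean projection onto $A$, and $B_r$ for the closed ball of radius $r$ about the origin.

Given $0<\beta\le L$, put
$$\kappa=L/\beta,\qquad\alpha=L^2/\beta,\qquad\delta=\sqrt{1-\kappa^{-2}}.$$
We say that $F$ belongs to $\mathcal F(C,\beta,L)$ if the following conditions hold.

- **(A1)** $F(x)=\{f_\omega(x):\omega\in\Omega\}$, where every $f_\omega:C\to\mathbb R^n$ is $\beta$-strongly monotone and $L$-Lipschitz.
- **(A2)** Every $F(x)$ is a nonempty compact convex subset of $B_1$.
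- **(A3)** $H(x):=x-\frac1\alpha F(x)\subseteq C$ for every $x\in C$.

**Lemma 2.1** *Let $F\in\mathcal F(C,\beta,L)$. Each selection $h_\omega(x)=x-f_\omega(x)/\alpha$ of $H$ is a $\delta$-contraction of $C$. A point $x$ solves (VIP) if and only if $x\in H(x)$, that is, $0\in F(x)$.*

*Proof.* Expanding the square gives
$$\|h_\omega(x)-h_\omega(x')\|^2\le\Big(1-\frac{2\beta}\alpha+\frac{L^2}{\alpha^2}\Big)\|x-x'\|^2=\delta^2\|x-x'\|^2.$$
A pair $(x,w)$ with $w\in F(x)$ solves (VIP) exactly when $x=P_C(x-w/\alpha)$. By (A3) this means $w=0$. □

In particular $H$ is a convex-valued $\delta$-contraction for the Hausdorff distance.

**Remark 2.1** By (A1), $F$ is Hausdorff Lipschitz and has the weakened cocoercivity of [2, Remark 2.2] with modulus $\beta/L^2$. Also $-F$ is relaxed one-sided Lipschitz [5] with constant $-\beta$.

We do not require monotonicity for all pairs of elements, because a Lipschitz operator with that property is single-valued in the interior of $C$ (compare [11]). Indeed, let $w,w'\in F(x)$ and choose $w_t\in F(x+t(w-w'))$ with $w_t\to w'$ as $t\downarrow0$. Then $\langle w_t-w,w-w'\rangle\ge0$ gives $w=w'$.

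Now we construct the hard operators. Fix positive integers $q,k,b$ with $(qb)^k\ge10$, and put
$$m=qk,\qquad n=m+2,\qquad Q=qb,\qquad N=\lfloor Q^k/10\rfloor,$$
$$\vartheta=\frac1{16n^2},\qquad\tau=\vartheta^b,\qquad R=6Q,\qquad h=\frac\tau{nR},\qquad\eta=\frac1{200N}.$$
Let $\chi(u)=\max\{-1,\min\{1,u\}\}$. We use two independent random objects.

The first is a vector field on $S=[-1,1]^2$. Let $p_1,\dots,p_{N+2}$ be independent and uniform on $J=[-\frac14,\frac14]$. Let $p$ be the continuous function on $[-1,1]$ which vanishes on $[-1,0]$, equals $p_i$ at $i/(2N+4)$, is affine between these knots, and is constant on $[\frac12,1]$. Define
$$\psi(u)=\begin{cases}(1-|u|,\,-u),&|u|\le1,\\(1-|u|,\;u-2\operatorname{sgn}u),&1\le|u|\le2,\\(-1,0),&|u|\ge2.\end{cases}$$
For $s\in S$ put
$$u=\frac{s_2-p(s_1)}\eta,\qquad\theta_-=\max\{0,\chi(-2s_1)\},\qquad\theta_+=\max\{0,2s_1-1\},$$
$$e(s)=(1-\theta_--\theta_+)\,\psi(u)+\theta_-\,(1,-\chi(u))+\theta_+\,(-1,0).$$
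Note that $e(s)=(-1,0)$ when $s_1\ge0$ and $|u|\ge2$. Let $W=\{s\in S:s_1>\frac12,\ |u|<2\}$.

**Lemma 2.2** *The field $e$ is $1200N^2$-Lipschitz. For all $s\in S$ we have $\|e(s)\|_\infty\le1$ and $s+e(s)/4\in S$. If $s\notin W$, then $\|e(s)\|\ge\frac13$.*

*Proof.* The function $u$ is Lipschitz with constant $(N+3)/\eta\le800N^2$. The three vectors combined in $e$ lie in $S$ and are $\sqrt2$-Lipschitz in $u$, and $\theta_\pm$ are $2$-Lipschitz. This gives the Lipschitz bound and the bound on $\|e\|_\infty$.

If $s_1<-\frac34$, then $e_1=1$. If $s_1>\frac34$, then $e_1\le1-2\theta_+<0$. If $|s_2|>\frac34$, then $u$ has the sign of $s_2$, so $e_2s_2\le0$. Hence $s+e(s)/4\in S$.

We have $\|\psi\|_1\equiv1$, so $\|e(s)\|_1=1$ when $s_1\ge0$ and $s\notin W$. Let $s_1<0$ and $\theta=\theta_-$. If $|u|\le1$, then $e_1\ge1-|u|$ and $|e_2|=|u|$. If $|u|\ge1$, then
$$\|e\|_1=\big|\theta-(1-\theta)|\psi_1|\big|+\theta+(1-\theta)(1-|\psi_1|)\ge\max\{\theta,1-\theta\}.$$
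In all these cases $\|e\|\ge1/(2\sqrt2)>\frac13$. □

The second object is a triangular system of equations in $y\in[-1,1]^m$. We divide the coordinates into $k$ groups, coordinate $j$ belonging to group $i(j)=\lceil j/q\rceil$. For $0\le i\le k$ put
$$U_i(y)=\big(h^{\,i-i(l)}y_l\big)_{l>iq}\in\mathbb R^{m-iq},\qquad d_i(y,y')=\|U_i(y)-U_i(y')\|_\infty,$$
with $d_k=0$. For $j$ in group $i$ and $c\in\mathbb Z^{m-iq}$, let $V_j(c)$ be uniform on $J$. All these variables are independent, and $\mathbb Z^0$ is a single point. Taking integer parts coordinatewise, define
$$Z_j(y)=\int_0^1V_j\big(\lfloor U_i(y)+z\mathbf 1\rfloor\big)\,dz,\qquad D_j(y)=y_j-Z_j(y),\qquad g_j(y)=\chi\big(D_j(y)/\tau\big).$$

This is interpolation on Kuhn's triangulation [12]. The number $Z_j(y)$ is a convex combination of at most $n$ of the $V_j(c)$. A lattice point $c$ has positive weight only if $\|c-U_i(y)\|_\infty<1$.

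The integrands for $y$ and $y'$ differ on a set of measure at most $\|U_i(y)-U_i(y')\|_1$. Therefore
$$|Z_j(y)-Z_j(y')|\le\frac12\sum_{l>iq}h^{\,i-i(l)}|y_l-y'_l|.\tag{2.1}$$
For $j$ in group $i$ we have $d_i\le h\,d_{i-1}$ and $|y_j-y_j'|\le h\,d_{i-1}(y,y')$. Since $hR=\tau/n$, it follows that
$$d_{i-1}(y,y')<R\ \Longrightarrow\ d_i(y,y')<1\ \text{ and }\ |D_j(y)-D_j(y')|<\tau.\tag{2.2}$$
Note also that
$$g_j(y)=\operatorname{sgn}y_j\qquad\text{if }|y_j|\ge\tfrac12.\tag{2.3}$$

To combine the two objects, put
$$\zeta=\frac1{16N},\quad K=600m,\quad\Lambda=3\cdot10^5mN^2,\quad\gamma=\frac{h\tau}{2Kn},\quad r_j=\frac{\zeta\,\gamma^{2(k-i(j))}}{4n^2\Lambda^2}.$$
Let $C=S\times\prod_{j=1}^m[-r_j,r_j]$, and write its points as $x=(s,r_1y_1,\dots,r_my_m)$. For $\lambda\in S$ define
$$\Theta(s,\lambda)=2m\big(1-36\langle e(s),\lambda-s\rangle\big),\qquad\ell_j(s,\lambda)=\max\{0,\Theta(s,\lambda)-j+1\}.$$
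By Lemma 2.2, $0\le\ell_j\le290m$ and $\ell_j$ is $\Lambda$-Lipschitz in $s$.

Let $F(x)$ consist of all $w=(w_0,w_1,\dots,w_m)\in\mathbb R^2\times\mathbb R^m$ of the form
$$w_0=\zeta(s-\lambda),\qquad w_j=v_j\,g_j(y)+\tfrac14(y_j-\xi_j),\tag{2.4}$$
where
$$\lambda\in S,\qquad\xi\in[-1,1]^m,\qquad\ell_j(s,\lambda)\le v_j\le K-\ell_j(s,-\lambda).\tag{2.5}$$

A solution requires $\lambda=s$, which forces all the weights $v_j$ to be positive. Moving $\lambda$ along $e(s)$ allows the weights to vanish one after another, beginning with the last.

**Theorem 2.1** *There is an absolute constant $c_0\ge1$ with the following property. Let $\kappa\ge n^{c_0kb}$, $\beta=\zeta/2$ and $L=\kappa\beta$. For every realization of $p$ and $V$, the operator (2.4) satisfies (A1) and (A3). Its values are centrally symmetric polytopes contained in the ball of radius $625n^{3/2}$.*

*Proof.* Since $\Theta$ is affine in $\lambda$, the conditions (2.5) define a nonempty polytope. It is invariant under $(\lambda,v,\xi)\mapsto(-\lambda,K\mathbf 1-v,-\xi)$, and $F(x)$ is an affine image of it. Moreover
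$$\|w\|^2\le8\zeta^2+m(K+\tfrac12)^2\le600^2n^3.$$

For $\omega=(\lambda,\xi,\mu)$ with $\mu\in[0,1]^m$, define $f_\omega$ by (2.4) with
$$v_j=(1-\mu_j)\,\ell_j(s,\lambda)+\mu_j\big(K-\ell_j(s,-\lambda)\big).$$
These selections exhaust $F(x)$. Each $v_j$ lies in $[0,K]$ and is $\Lambda$-Lipschitz in $s$.

Fix $\omega$, put $w=f_\omega(x)$, and let $\Delta$ denote the difference between values at $x$ and $x'$. Then
$$\Delta w_j=\tfrac14\Delta y_j+v_j(s)\Big[\chi\Big(\frac{y_j-Z_j(y)}\tau\Big)-\chi\Big(\frac{y'_j-Z_j(y)}\tau\Big)\Big]+E_j,\tag{2.6}$$
where, by (2.1),
$$|E_j|\le\Lambda\|\Delta s\|+\frac K{2\tau}\sum_{i(l)>i(j)}h^{\,i(j)-i(l)}|\Delta y_l|.\tag{2.7}$$
The product of the middle term of (2.6) with $\Delta y_j$ is nonnegative.

Put $X_0=\sqrt\zeta\,\|\Delta s\|$ and $X_j=\frac12\sqrt{r_j}\,|\Delta y_j|$. The choice of $r_j$ and $\gamma$ gives
$$r_j|\Delta y_j||E_j|\le2\Lambda\sqrt{\frac{r_j}\zeta}\,X_jX_0+\frac{2K}\tau\sum_{i(l)>i(j)}\Big(\frac\gamma h\Big)^{i(l)-i(j)}X_jX_l\le\frac{X_j}n\Big(X_0+\sum_{l>j}X_l\Big).$$
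Consequently
$$\langle\Delta w,\Delta x\rangle\ge\sum_{j=0}^mX_j^2-\frac1n\sum_{0\le j<l\le m}X_jX_l\ge\frac12\sum_{j=0}^mX_j^2\ge\frac\zeta2\|\Delta x\|^2.$$

Since $|\Delta y_l|\le\|\Delta x\|/r_1$ and $\Lambda\le1/r_1$, formulas (2.6) and (2.7) also show that $f_\omega$ is Lipschitz with constant
$$L_0=\frac{n^2K}{\tau h^kr_1}.$$
The numbers $Q,1/\tau,1/h,1/\gamma$ are at most $n^{O(b)}$, and $N,\Lambda,1/\zeta,1/r_1$ are at most $n^{O(kb)}$, with absolute constants. Thus $L_0/\beta\le n^{c_0kb}$ for a suitable $c_0$. Hence $L\ge L_0$, and (A1) holds.

It remains to check (A3). The first component of $x-w/\alpha$ is a convex combination of $s$ and $\lambda$. The normalized $j$th component is $y_j^+=y_j-w_j/(\alpha r_j)$. As $\alpha r_j\ge L_0r_1\ge9K$, we have $|y_j^+-y_j|\le\frac12$. This settles the case $|y_j|\le\frac12$. If $y_j>\frac12$, then (2.3) gives $w_j\ge(y_j-1)/4$, whence $0\le y_j^+\le1$. The case $y_j<-\frac12$ is symmetric. □

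We say that $y$ *passes* $j$ if $|D_l(y)|<\tau$ for all $l\le j$. Every $y$ passes $0$. Let $j(y)$ be the first index that $y$ does not pass, with $j(y)=m$ if there is none, and put
$$A(y)=\big(g_1(y),\dots,g_{j(y)}(y)\big).$$
The next lemma shows that the short elements of $F(x)$ reveal nothing about the system beyond $A(y)$.

**Lemma 2.3** *Under the assumptions of Theorem 2.1:*

(i) *the set $F(x)\cap B_{1/8}$ is determined by $x$, $e(s)$ and $A(y)$;*

(ii) *if $\|e(s)\|\ge\frac13$, then $\|P_{F(x)}(a)\|\le\|a\|+\zeta$ for all $a\in\mathbb R^n$;*

(iii) *if $x$ is within distance $1/(100\kappa)$ of a zero of $F$, then $y$ passes $m$.*

*Proof.* (i) Put $j=j(y)$. If $j=m$, the data determine all of $F(x)$. Otherwise $|g_j(y)|=1$.

The component $w_0$ determines $\lambda$. For fixed $\lambda$, the remaining components range over a product of intervals $I_1\times\dots\times I_m$, and the data determine $I_1,\dots,I_j$. It suffices to determine the intersection of this product with $[-\frac18,\frac18]^m$.

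If $\Theta(s,\lambda)\ge j$, then $v_j\ge1$ and $|w_j|\ge\frac12$, so the intersection is empty. If $\Theta(s,\lambda)<j$, then $v_l=0$ is admissible for every $l>j$. For such $l$, either $|y_l|\le\frac12$ and $I_l\supseteq[-\frac18,\frac18]$, or $I_l$ is known by (2.3).

(ii) Take $\lambda=s+e(s)/4\in S$. Then $\Theta=2m(1-9\|e(s)\|^2)\le0$, so we may take $v=0$ and $\xi=y$. This gives an element of $F(x)$ of norm at most $\zeta$. The claim follows because $P_{F(x)}$ is nonexpansive.

(iii) By (A1) there is $w\in F(x)$ with $\|w\|\le L/(100\kappa)=\zeta/200$. Its parameters satisfy $\|\lambda-s\|\le1/200$. Hence $\Theta\ge m$ and $v_j\ge1$ for all $j$. Now (2.4) gives $|g_j(y)|\le\frac12+|w_j|<1$ for all $j$. □

## 3 Lower Bounds

An algorithm knows $C,\beta,L$. At its $t$th query it chooses $x^t\in C$ and $a^t\in\mathbb R^n$, and receives $w^t=P_{F(x^t)}(a^t)$. Its choices and its output may be arbitrary measurable functions of the earlier answers and of a random seed.

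Put $\varrho=10^{-4}n^{-3/2}$. We call the algorithm *local* if
$$\|a^t\|\le\max\{\varrho,\|w^1\|,\dots,\|w^{t-1}\|\}\qquad\forall t.\tag{3.1}$$
A local algorithm also receives the whole set $F(x^t)\cap B_\varrho$. The points $x^t\in C$ are unrestricted.

Condition (3.1) permits $a^t=0$, $a^t=w^{t-1}$, and every convex combination of $0$ and the vectors $\pm w^{t'}$, $t'<t$. It therefore covers the least-norm methods of [3, 14]. It also covers Algorithms 3.1 and 3.3 of [2] with their projection rule, when they start from a least-norm element. A lower bound for local algorithms applies as well to an oracle returning an unspecified element of $F(x)$, since that element may be $P_{F(x)}(0)$.

**Theorem 3.1** *Let $q,k,b$ be positive integers with $(qb)^k\ge10$. Let $n=qk+2$, $\kappa\ge n^{c_0kb}$ and $\varepsilon=1/(100\kappa)$. There are a box $C\subseteq[-1,1]^n$ and a number $\beta>0$ with the following property. For every randomized local algorithm making fewer than*
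$$\big\lfloor(qb)^k/10\big\rfloor$$
*queries, there is $F\in\mathcal F(C,\beta,\kappa\beta)$, whose values are centrally symmetric polytopes, on which the algorithm returns an $\varepsilon$-solution with probability less than $\frac12$.*

The proof rests on two lemmas, one for each random object.

**Lemma 3.1** *A deterministic procedure making $N$ adaptive evaluations of $e$ queries a point of $W$ with probability at most $0.08$.*

*Proof.* Consider a modified run in which the $t$th query $s$ is answered by $(-1,0)$ if $s_1>(t+1)/(2N+4)$, and truthfully otherwise. By induction, its $t$th query depends only on $p_1,\dots,p_t$.

Suppose that this query has $s_1>(t+1)/(2N+4)$. Then $p(s_1)$ is a convex combination of at most two of $p_{t+1},\dots,p_{N+2}$. One weight is at least $\frac12$, so the conditional density of $p(s_1)$ is at most $4$. Thus the event $|s_2-p(s_1)|<2\eta$ has conditional probability at most $16\eta$.

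With probability at least $1-16\eta N=0.92$, none of these events occurs. In that case all the answers are true and the two runs coincide. No query then lies in $W$, because $(N+1)/(2N+4)<\frac12$. □

**Lemma 3.2** *A deterministic procedure making $N$ adaptive evaluations of $A$ queries a point that passes $m$ with probability at most $3N/Q^k$.*

*Proof.* Let $y^1,\dots,y^N$ be the queries. For $0\le i\le k$, call $t$ an *$i$-leader* if $y^t$ passes $iq$ and $d_i(y^t,y^{t'})\ge R$ for every earlier $i$-leader $t'$. Thus every query that passes $iq$ is at $d_i$-distance less than $R$ from an $i$-leader that is not later than it.

Let $N_i$ be the number of $i$-leaders. Then $N_0\le N$, and $N_k$ is the indicator of the event in the lemma. Since $(1+1/k)^k<3$, it suffices to prove
$$Q\,\mathbb EN_i\le(1+1/k)\,\mathbb EN_{i-1},\qquad i=1,\dots,k.\tag{3.2}$$

Fix $i$, and call the $(i-1)$-leaders simply *leaders*. Put $\tau_\nu=2\vartheta^\nu$ for $0\le\nu\le b$, so that $\tau_b=2\tau$. Consider the $Q$ tests
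$$|D_j(y)|<\tau_\nu\qquad(j\text{ in group }i,\ 1\le\nu\le b),$$
ordered lexicographically by $(j,\nu)$. We use the following terms for a leader $t$.

- Its *rank* $\operatorname{rk}(t)$ is the number of consecutive tests, beginning with the first, that $y^t$ satisfies.
- Its *neighbours* are the earlier leaders $t'$ with $d_i(y^t,y^{t'})\le3$.
- $\pi(t)$ is a neighbour of largest rank. If there is no neighbour, we read $\operatorname{rk}(\pi(t))$ as $-1$.
- Its *excess* is $\operatorname{ex}(t)=\max\{0,\operatorname{rk}(t)-\operatorname{rk}(\pi(t))-1\}$.

*Step 1.* We show that
$$QN_i\le\sum_{t\text{ leader}}\big(1+\operatorname{ex}(t)\big).\tag{3.3}$$
Let $t$ be an $i$-leader. There is a leader $t_1$ with $d_{i-1}(y^t,y^{t_1})<R$. By (2.2), it has rank $Q$ and $d_i(y^t,y^{t_1})<1$.

Follow the sequence $t_1,\pi(t_1),\pi(\pi(t_1)),\dots$ until it has $Q$ terms or reaches a leader without neighbours. The sum of $1+\operatorname{ex}$ over its terms is at least $Q$. This is clear in the first case. In the second, the rank differences telescope to $Q+1$.

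Every term is at $d_i$-distance less than $1+3(Q-1)<R/2$ from $y^t$. So the sequences of distinct $i$-leaders are disjoint, and (3.3) follows.

*Step 2.* For $j$ in group $i$ and $0\le\nu<b$, put $a=(j-(i-1)q-1)b+\nu$. Let $E(t,j,\nu)$ be the event that $t$ is a leader, that $\operatorname{rk}(t)\ge a+1$, and that all its neighbours have rank less than $a$. The excess of a leader is the number of these events that occur. We claim that
$$\sum_{\nu=0}^{b-1}\mathbb P\big(E(t,j,\nu)\big)\le16n\vartheta\;\mathbb P(t\text{ is a leader}).\tag{3.4}$$

For a lattice point $c$, let $G_c$ be the event that $t$ is a leader and $c$ is the lexicographically first point of largest weight in $Z_j(y^t)$. This weight is at least $1/n$. Fix all random variables except $V=V_j(c)$, and divide $J$ into classes according to the first $t-1$ answers.

At a fixed query $y$, either the answer does not depend on $V$, or it determines and is determined by $g_j(y)$, which is monotone in $V$. By induction every class is an interval, possibly a point. On a class the queries $y^1,\dots,y^t$ are fixed. So are the leaders among them, since passing $(i-1)q$ does not involve $V$. Hence $G_c$ is a union of classes.

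Let $I\subseteq G_c$ be a class, and suppose that $E(t,j,\nu)$ occurs at some $V\in I$. We show that
$$|I|\ge\tau_\nu/4.\tag{3.5}$$
Let $y'$ be an earlier query whose answer depends on $V$. Then $y'$ passes $j-1$ and gives positive weight to $c$, so $d_i(y',y^t)<2$. Choose a leader $t''<t$ with $d_{i-1}(y',y^{t''})<R$. By (2.2), it is a neighbour of $t$ and satisfies all tests for the coordinates before $j$.

Its rank is less than $a$. Therefore $\nu\ge1$ and $|D_j(y^{t''})|\ge\tau_\nu$, whence $|D_j(y')|>\tau_\nu-\tau$. Since $\tau_\nu\ge4\tau$, changing $V$ by at most $\tau_\nu/2$ leaves $g_j(y')=\pm1$ unchanged.

Such a change thus preserves all the first $t-1$ answers. So $I$ contains $J\cap[V-\tau_\nu/2,V+\tau_\nu/2]$. As $\tau_\nu\le2$, this proves (3.5).

The event $E(t,j,\nu)$ also requires $|D_j(y^t)|<\vartheta\tau_\nu$. On $I$, the number $D_j(y^t)$ is affine in $V$ with slope at least $1/n$ in absolute value. So the event occupies a subset of $I$ of measure at most $2n\vartheta\tau_\nu$. By (3.5), the sum of these measures over $\nu$ is at most
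$$2n\vartheta\sum_{\nu:\ \tau_\nu\le4|I|}\tau_\nu\le16n\vartheta|I|.$$
Again by (3.5), none of the events occurs on a one-point class. Summing over the countably many other classes, integrating over the fixed variables, and summing over $c$ gives (3.4).

Finally, sum (3.4) over $t$ and over the $q$ coordinates of group $i$. The expected total excess is at most $16nq\vartheta\,\mathbb EN_{i-1}\le\frac1k\mathbb EN_{i-1}$. Together with (3.3), this proves (3.2). □

*Proof of Theorem 3.1.* Take the random operator of Theorem 2.1. Dividing $F$, $\beta$ and $L$ by $625n^{3/2}$ ensures (A2), and changes neither $\kappa$, $H$ nor the solutions. We keep the unscaled operator, for which $\varrho$ becomes $\frac1{16}$.

Fix the seed of the algorithm. Count its output as one more query, and repeat that query if necessary, so that there are exactly $N$ queries. As long as $\|e(s^t)\|\ge\frac13$ at all queries, (3.1) and Lemma 2.3(ii) give
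$$\|w^t\|\le\tfrac1{16}+t\zeta\le\tfrac18.$$
Then $w^t$ is also the projection of $a^t$ onto $F(x^t)\cap B_{1/8}$. By Lemma 2.3(i), the whole answer can be computed from the query, $e(s^t)$ and $A(y^t)$.

Simulate the algorithm in this way. If $\|e(s^t)\|<\frac13$ ever occurs, let the simulation repeat that query to the end. By Lemmas 2.1, 2.2 and 2.3(iii), success of the algorithm implies that the simulation makes a query with $s\in W$, or a query whose $y$ passes $m$.

Conditionally on $V$, Lemma 3.1 bounds the probability of the first event by $0.08$. Conditionally on $p$, Lemma 3.2 bounds that of the second by $0.3$. Averaging over the seed and applying Fubini's theorem, we obtain an operator on which the success probability is at most $0.38$. □

**Corollary 3.1** *Let $\varepsilon=1/(100\kappa)$. Consider local algorithms that find an $\varepsilon$-solution with probability at least $\frac12$ for every box $C\subseteq[-1,1]^n$, every $\beta>0$ and every $F\in\mathcal F(C,\beta,\kappa\beta)$ with centrally symmetric values. Their worst-case number of queries is:*

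(i) *$\Omega(\ln^{n-2}(1/\varepsilon))$ as $\kappa\to\infty$, for every fixed $n\ge3$;*

(ii) *at least $\lfloor3^{(n-2)/3}/10\rfloor$ for $n=3k+2$, $k\ge3$ and $\kappa=n^{c_0k}$, in which case $\ln(1/\varepsilon)=O(n\ln n)$;*

(iii) *at least $\lfloor\kappa^{1/(3c_0)}/10\rfloor$ for $n=k^2+2$, $k\ge3$ and $\kappa=n^{c_0k}$, in which case $n\le\ln^2\kappa$.*

*Proof.* For (i) take $q=1$, $k=n-2$ and $b=\lfloor\ln\kappa/(c_0k\ln n)\rfloor$. For (ii) take $q=3$, $b=1$. For (iii) take $q=k$, $b=1$, and note that $\kappa\le k^{3c_0k}$ and $\ln\kappa\ge2k$. □

## 4 Algorithms

We compare the lower bounds with two upper bounds, both obtained by standard arguments. The first is Nadler's iteration [13] (see also [3]), which is local.

**Algorithm 4.1.** Choose $x^0\in C$.

*Iteration $t$ $(t=0,1,\dots)$.* Compute $w^t=P_{F(x^t)}(0)$ and put $x^{t+1}=x^t-w^t/\alpha$.

**Theorem 4.1** *If $F\in\mathcal F(C,\beta,L)$, then $x^t$ is an $\varepsilon$-solution whenever $t\ge2\kappa^2\ln(2\kappa^2\operatorname{diam}C/\varepsilon)$.*

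*Proof.* Write $w^t=f_\omega(x^t)$. Then $f_\omega(x^{t+1})=\alpha\big(h_\omega(x^t)-h_\omega(x^{t+1})\big)$, so $\|w^{t+1}\|\le\delta\|w^t\|$ by Lemma 2.1. Thus $x^t$ converges to a point $x^*$, and $0\in F(x^*)$ by (A1) and (A2). Moreover
$$\|x^t-x^*\|\le\frac{\delta^t\operatorname{diam}C}{1-\delta}.$$
It remains to use $1-\delta\ge1/(2\kappa^2)$. □

In the setting of Corollary 3.1(iii), the complexity of local algorithms is therefore $\kappa^{\Theta(1)}$.

The second algorithm is not local. It finds the centre of $F(x)$ by projecting distant points, and then applies the centroid method. Let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors.

**Algorithm 4.2.** Choose $0<\varepsilon\le\operatorname{diam}C$. Put $\varepsilon'=\varepsilon/(4\kappa)$, $T=\max\{2,\sqrt n/(\beta\varepsilon')\}$ and $C_0=C$.

*Iteration $t$ $(t=0,1,\dots)$.* Let $x^t$ be the centroid of $C_t$. Using $2n$ projections, compute the vector $z^t$ with coordinates
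$$z^t_i=\tfrac12\big[\operatorname{dist}(-T\mathbf e_i,F(x^t))-\operatorname{dist}(T\mathbf e_i,F(x^t))\big].$$
If $\|z^t\|\le\beta\varepsilon/2$, return $x^t$. Otherwise put $C_{t+1}=\{x\in C_t:\langle z^t,x-x^t\rangle\le0\}$.

**Theorem 4.2** *If $F\in\mathcal F(C,\beta,L)$ has centrally symmetric values, then Algorithm 4.2 returns an $\varepsilon$-solution after at most*
$$2n\big(1+3n\ln(16\kappa^2\operatorname{diam}C/\varepsilon)\big)$$
*projections.*

*Proof.* Let $\bar f(x)$ be the centre of $F(x)$, and put $\sigma(x,u)=\max_{w\in F(x)}\langle w,u\rangle$. Then
$$2\langle\bar f(x),u\rangle=\sigma(x,u)-\sigma(x,-u).$$
By (A1), $\sigma(\cdot,u)$ is $L\|u\|$-Lipschitz, and for $u=x-x'$,
$$\sigma(x,u)\ge\sigma(x',u)+\beta\|u\|^2,\qquad\sigma(x',-u)\ge\sigma(x,-u)+\beta\|u\|^2.$$
So $\bar f$ is a $\beta$-strongly monotone, $L$-Lipschitz selection of $F$. As in Lemma 2.1, the map $x\mapsto x-\bar f(x)/\alpha$ is a contraction of $C$. Its fixed point $x^*$ satisfies $\bar f(x^*)=0$ and solves (VIP).

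For a unit vector $u$, (A2) gives
$$T-\sigma(x,u)\le\operatorname{dist}(Tu,F(x))\le\sqrt{(T-\sigma(x,u))^2+1}\le T-\sigma(x,u)+1/T.$$
Hence $\|z^t-\bar f(x^t)\|\le\beta\varepsilon'/2$. If the algorithm stops, then $\|\bar f(x^t)\|\le\beta\varepsilon$, so $\|x^t-x^*\|\le\varepsilon$.

Otherwise $\|\bar f(x^t)\|\ge\beta\varepsilon/4$, so $\|x^t-x^*\|\ge\varepsilon'$. It follows that
$$\langle z^t,x^t-x^*\rangle\ge\tfrac\beta2\|x^t-x^*\|^2,\qquad\|z^t\|\le2L\|x^t-x^*\|.$$
Thus no cut removes a point within distance $\varepsilon'/(4\kappa)=\varepsilon/(16\kappa^2)$ of $x^*$. Shrinking $C$ towards $x^*$, we get
$$\operatorname{vol}C_t\ge\Big(\frac\varepsilon{16\kappa^2\operatorname{diam}C}\Big)^n\operatorname{vol}C.$$
By Grünbaum's theorem [8], a hyperplane through the centroid of a convex body leaves at least the fraction $\exp(-1)$ of its volume on each side. So $\operatorname{vol}C_t\le(2/3)^t\operatorname{vol}C$, and the bound follows. □

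**Remark 4.1** The problems of Corollary 3.1(ii) need $2^{\Omega(n)}$ local queries, but only $O(n^3\ln n)$ unrestricted ones. Anh and Muu [2, Remark 3.2] expected an arbitrary choice of element to work only when any element can represent the value. For the class studied here, our results give a quantitative form of this view. The centre of a symmetric value represents it well enough for a polynomial query bound, and the least-norm element does not.

**Remark 4.2** The boxes in Theorem 3.1 have very unequal sides, which is no obstacle to single-valued cutting plane methods (see [7] or the proof of Theorem 4.2). We do not claim that the exponents $n-2$ and $1/(3c_0)$ are optimal. Whether polynomially many unrestricted projections suffice for nonsymmetric convex values is left open.

## References

1. I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.
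2. P. N. Anh and L. D. Muu, *Contraction mapping fixed point algorithms for solving multivalued mixed variational inequalities*, in: Optimization with Multivalued Mappings, edited by S. Dempe and V. Kalashnikov, Springer (2006) 231–249.
3. W.-J. Beyn and J. Rieger, *A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions*, arXiv:1308.3639.
4. X. Chen, Y. Li and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, ECCC Report 57 (2024).
5. T. Donchev, *Qualitative properties of a class of differential inclusions*, Glas. Mat. Ser. III, **31** (1996) 269–276.
6. K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, *Tarski's theorem, supermodular games, and the complexity of equilibria*, ITCS 2020.
7. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
8. B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., **10** (1960) 1257–1261.
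9. M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, **5** (1989) 379–416.
10. Z. Huang, L. Khachiyan and K. Sikorski, *Approximating fixed points of weakly contracting mappings*, J. Complexity, **15** (1999) 200–213.
11. P. Kenderov, *Semi-continuity of set-valued monotone mappings*, Fund. Math., **88** (1975) 61–69.
12. H. W. Kuhn, *Some combinatorial lemmas in topology*, IBM J. Res. Develop., **4** (1960) 518–524.
13. S. B. Nadler, *Multi-valued contraction mappings*, Pacific J. Math., **30** (1969) 475–488.
14. J. Rieger and T. Weth, *On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces*, arXiv:1501.00380.
15. K. Sikorski, C. W. Tsay and H. Woźniakowski, *An ellipsoid algorithm for the computation of fixed points*, J. Complexity, **9** (1993) 181–200.
16. A. Soleymani, G. Farina and P. Jaillet, *Resolvent ellipsoid for Minty set inclusions*, arXiv:2611.11691.
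17. E.-V. Vlatakis-Gkaragkounis and P. Xiong, *On the complexity of finding fixed points for set-valued contractions*, arXiv:2609.14101.
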